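# For VC Classes, Most Density Levels are Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many density levels of one distribution can be hard to detect. At each level we compete with the best set in a countable class of VC dimension $V$, and we assume nothing about the density. From $n$ data points and $n$ reference points we construct one function whose level sets have regret $O((V/n)^{1/2})$ at the worst level and $O((V/n)^{2/3})$ on average over the levels. Both rates are free of logarithms and cannot be improved in general. Algorithms that must output members of the class cannot in general attain the second rate. Finally, for every nontrivial countable class we determine the optimal exponent of the average regret under worst-case distributions. It is $1$ if the Littlestone dimension is finite, $2/3$ if only the VC dimension is finite, and $0$ otherwise.

## 1 Introduction

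An observation is often called anomalous if the data-generating distribution $Q$ on $X$ puts little mass near it, compared with a reference distribution $\mu$. If $dQ=h\,d\mu$, this leads to the density level detection (DLD) problem of estimating $\{h>\rho\}$ for a threshold $\rho>0$. Steinwart, Hush and Scovel [1] identified DLD with a binary classification problem in which a set $A$ has risk

$$\mathcal R_s(A):=sQ(X\setminus A)+(1-s)\mu(A),\qquad s:=\frac1{1+\rho}.\tag{1}$$

Their fast rates, like those for the excess mass approach [2, 3], assume that $h$ has a $\rho$-exponent $q$, meaning that $\mu(|h-\rho|\le t)\le Ct^q$ for small $t$. This is a hypothesis about one level. However, the level is rarely fixed in advance, and the experiments in [1] vary it over four orders of magnitude. We therefore ask how many levels can be hard for the same distribution.

There is a simple reason to expect few. The monotone function $\rho\mapsto\mu(h\le\rho)$ is differentiable almost everywhere, so $h$ has $\rho$-exponent $1$ at almost every level. If $\{h>\rho\}$ lies in a VC class $\mathcal C$, empirical risk minimization (ERM) then learns with rate $n^{-2/3}$ up to a logarithm [4]. This argument fails if $\mathcal C$ is only a benchmark that need not contain the level sets. Indeed, we will see that ERM can then be as slow as $n^{-1/2}$ at all levels at once. In this work we show that another algorithm attains the rate $(V/n)^{2/3}$ on average over $s$, uniformly in $Q$ and $\mu$. More generally, we find the optimal rate for the $L_r$-norm of the regret over the levels, for every $r\ne3$.

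At a single level, rates faster than $n^{-1/2}$ are known under noise conditions [4, 5], or when the classifier may abstain at a reduced cost [6]. Anomaly scores that work for many levels with rate $n^{-1/2}$ were studied in [7]. The closest results concern omniprediction [8], where one predictor must perform well for all cost ratios. There the rate $(V/n)^{1/2}$ is known up to logarithmic factors [9, 10, 11], and our case $r=\infty$ removes these factors for cost-weighted classification losses. Variance-sensitive calibration bounds such as [12, 13] can probably also be made to yield the exponent $2/3$ with extra logarithms. However, we know of no earlier statement of this rate, of its sharp form, or of the role of the Littlestone dimension in it.

We close the introduction with some notation. Throughout, $\mathcal C$ is a nonempty countable class of measurable sets, and $s$ and $\rho$ are related as in (1). An algorithm receives independent samples $T\sim Q^n$ and $T'\sim\mu^n$, may use random numbers during training, and returns sets $A_s$, $s\in(0,1)$, that depend measurably on $s$. The symbol $\|\cdot\|_r$ denotes the norm of $L_r(0,1)$, and $c$ denotes a positive universal constant that may change from line to line.

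## 2 Few density levels are hard

In this section we state the main result and prove that it is optimal. We begin with the performance measure.

**Definition 2.1** The *regret* of the sets $(A_s)$ with respect to $\mathcal C$ is the function

$$\Delta(s):=\Big(\mathcal R_s(A_s)-\inf_{C\in\mathcal C}\mathcal R_s(C)\Big)_+,\qquad s\in(0,1).$$

Because of the positive part, beating $\mathcal C$ at one level cannot compensate for a loss at another.

All levels can be described by one classification problem. For a distribution $P$ on $X\times\{0,1\}$ with marginal $P_X$, and for $\theta\in[0,1]$, we write

$$G_\theta(A):=\mathbb E_P\,1_A(x)(y-\theta).$$

**Proposition 2.2** Let $P:=\frac12Q\otimes\delta_1+\frac12\mu\otimes\delta_0$. Then $\mathcal R_s(A)=s-2G_{1-s}(A)$ for all $s$ and all measurable $A$.

**Proof:** We have $2G_{1-s}(A)=sQ(A)-(1-s)\mu(A)$. ∎

This $P$ is the measure $Q\ominus_{1/2}\mu$ of [1]. Tossing $n$ fair coins and taking the next unused point of $T$ or $T'$ produces $n$ independent examples from it. We can now state the main result, which is proved in Section 3. Let

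$$\beta(r):=\min\Big\{\frac23,\ \frac12+\frac1{2r}\Big\}.$$

**Theorem 2.3** Let $\mathcal C$ have VC dimension at most $V$, where $1\le V\le n$. There is an algorithm, depending only on $\mathcal C$, $V$ and $n$, that constructs a measurable $\hat h:X\to[0,\infty]$ with the following property. For all $Q$ and $\mu$, and all $r\in[1,\infty]$ with $r\ne3$, the sets $A_s:=\{\hat h>\rho\}$ satisfy

$$\big(\mathbb E\,\|\Delta\|_r^{4V}\big)^{1/(4V)}\le c_r\,(V/n)^{\beta(r)},$$

where $c_r$ depends only on $r$.

If we run the algorithm with $V+\lceil z\rceil$ in place of $V$, Markov's inequality gives $\|\Delta\|_r\le c_r'((V+z)/n)^{\beta(r)}$ with probability at least $1-e^{-z}$. The theorem also bounds the size of the set of hard levels. By the case $r=2$, the set $\{s:\Delta(s)>B(V/n)^{2/3}\}$ has expected length at most $cB^{-2}$. By the case $r=4$, the set $\{s:\Delta(s)>\varepsilon(V/n)^{1/2}\}$ has expected length at most $c\varepsilon^{-4}(V/n)^{1/2}$.

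The matching lower bounds all come from the following configuration.

**Definition 2.4** A *$(d,K)$-ladder* for $\mathcal C$ consists of points $x_0$ and $x_{i,k}$, $1\le i\le d$, $1\le k\le K$, with the following property. For every $l\in\{0,\dots,K\}^d$ there is a $C\in\mathcal C$ with $x_0\notin C$ that contains $x_{i,k}$ exactly when $k>l_i$.

**Theorem 2.5** Suppose that $\mathcal C$ has a $(d,K)$-ladder and that $dK^3\le n$. Then there is a $\mu$ such that every algorithm, even one that knows $\mu$, satisfies

$$\sup_{Q\ll\mu}\mathbb E\|\Delta\|_r\ge c\Big(\frac{dK^3}{n}\Big)^{1/(2r)}\Big(\frac d{Kn}\Big)^{1/2},\qquad 1\le r\le\infty.$$

**Proof:** Let $\mu$ give mass $1/2$ to $x_0$ and mass $1/(2dK)$ to each $x_{i,k}$. Put $\rho_k:=1+k/(2K)$ and $t:=\frac18(dK/n)^{1/2}\le1/(8K)$. For independent uniform signs $\sigma_{ik}$ we define $h(x_{i,k}):=\rho_k+t\sigma_{ik}$. Normalization then forces $h(x_0)\in[3/8,1)$.

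Changing one sign moves $Q$-mass $t/(dK)$ between $x_{i,k}$ and $x_0$. The $\chi^2$-divergence between the two resulting distributions is therefore at most

$$\Big(\frac t{dK}\Big)^2\Big(2dK+\frac{16}3\Big)\le\frac1{8n}.$$

By Pinsker's inequality their $n$-fold products have total variation distance at most $1/4$. Hence every guess of $\sigma_{ik}$ is wrong with probability at least $3/8$.

Now let $|\rho-\rho_k|\le t/2$. Then $\{h>\rho\}$ agrees $\mu$-almost surely with a member of $\mathcal C$, and it contains $x_{i,k}$ exactly when $\sigma_{ik}=1$. Consequently

$$\Delta(s)=s\int_{A_s\triangle\{h>\rho\}}|h-\rho|\,d\mu.$$

Since $s\ge1/3$, averaging over the signs and the samples gives $\mathbb E\Delta(s)\ge t/(32K)$. The set $H$ of all these $s$ has length $|H|\ge Kt/9$. The assertion follows from Hölder's inequality $\|\Delta\|_r\ge|H|^{1/r-1}\int_H\Delta$. ∎

The choice $K=1$ gives the lower bound $c(d/n)^{1/2+1/(2r)}$, and $K=\lfloor(n/d)^{1/3}\rfloor$ gives $c(d/n)^{2/3}$. On $\{x_0\}\cup(\{1,\dots,V\}\times\mathbb N)$, the sets $\{(i,k):k>l_i\}$ form a class of VC dimension $V$ that has $(V,K)$-ladders for all $K$. Thus Theorem 2.3 is sharp in both $V$ and $n$ for every $r\neq3$. The same is true for unions of $d$ intervals with rational endpoints, where $V=2d$.

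The excess mass approach is ERM over $\mathcal C$, see [1]. The next result shows that neither it nor any other method that selects from $\mathcal C$ can replace our algorithm.

**Proposition 2.6** For $1\le V\le n$ there are a class $\mathcal C$ of VC dimension $V$ and a $\mu$ such that every algorithm with $A_s\in\mathcal C$ for all $s$ satisfies $\sup_{Q\ll\mu}\mathbb E\|\Delta\|_1\ge c(V/n)^{1/2}$.

**Proof:** Let $\mu$ be uniform on $\{1,\dots,V\}\times\{\pm1\}$, and let $\mathcal C$ consist of the graphs $C_\tau$ of the vectors $\tau\in\{\pm1\}^V$. Put $t:=\frac18(V/n)^{1/2}$ and $h(i,b):=1+tb\sigma_i$, with independent uniform signs $\sigma_i$. All members of $\mathcal C$ have the same $\mu$-measure, so $C_\tau$ has regret $st\,|\{i:\tau_i\ne\sigma_i\}|/V$. Changing one sign gives a $\chi^2$-divergence of at most $5t^2/V\le1/(8n)$. As above we obtain $\mathbb E\Delta(s)\ge3st/8$ for every $s$. ∎

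In this example $h\ge7/8$, so even the $\rho$-exponent $\infty$ at all levels $\rho\le1/2$ does not help.

## 3 An algorithm for detecting all levels at once

By Proposition 2.2 it suffices to construct a function $f:X\to[0,1]$ for which $\sup_CG_\theta(C)-G_\theta(\{f>\theta\})$ is small, and then to put $\hat h:=f/(1-f)$. We do this for an arbitrary $P$, so the result also applies to cost-sensitive classification in general.

The algorithm assigns to each $x$ an interval of undecided levels and shrinks it in rounds. Each round first replaces $\mathcal C$ by short lists. It then removes one end of every interval in such a way that no listed set gains much from the decisions made.

For the lists we need the following theorem of Li, Long and Srinivasan [14]. There is a constant $c_0\ge1$ such that, for every countable class $\mathcal S$ of VC dimension at most $V$, all $\alpha\in(0,1)$, $\nu\in(0,1/2]$, $z>0$, and all $N\ge c_0\alpha^{-2}\nu^{-1}(V\log(1/\nu)+z)$, the empirical measure $P_N$ satisfies

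$$|P_N(S)-P(S)|\le\alpha\big(\nu+P_N(S)+P(S)\big),\qquad S\in\mathcal S,$$

with probability at least $1-e^{-z}$. For $N\ge1$, $\lambda\in(0,1]$ and $\ell:=\log(e+N\lambda^2/V)$ this implies, with the same probability,

$$|P_N(S)-P(S)|\le\lambda P_N(S)+c\,\frac{V\ell+z}{N\lambda},\qquad S\in\mathcal S.\tag{2}$$

To see this, put $\nu_0:=9c_0(V\ell+z)/(N\lambda^2)$. If $\nu_0\le1/2$, take $(\alpha,\nu)=(\lambda/3,\nu_0)$. Otherwise take $(\alpha,\nu)=(\lambda\nu_0,1/2)$, the case $\lambda\nu_0\ge1$ being trivial.

The first lemma uses the "leaders" of Rakhlin, Sridharan and Tsybakov [15].

**Lemma 3.1** Let $J\subset[0,1]$ be an interval, let $N,\lambda,\ell$ be as above, and put $\gamma:=\min\{1,V/(N\lambda^2)\}$. From $N$ independent examples one can construct a list $\mathcal D\subset\mathcal C$ with $\log(2|\mathcal D|)\le cV\ell$, and with $|\mathcal D|=1$ if $\gamma=1$, such that for every $z>0$, with probability at least $1-e^{-z}$,

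$$\sup_{\theta\in J}\Big(\sup_{C\in\mathcal C}G_\theta(C)-\max_{D\in\mathcal D}G_\theta(D)\Big)\le2|J|\gamma+c\,\frac{V\ell+z}{N\lambda}.$$

**Proof:** Measure the distance between two sets by the fraction of examples in their symmetric difference. Choose a maximal subfamily of $\mathcal C$ with pairwise distances greater than $\gamma$. By Haussler's bound [16] it has at most $e(V+1)(2e/\gamma)^V$ members, and it has one member if $\gamma=1$. Assigning each set to a nearest member splits $\mathcal C$ into groups of diameter at most $2\gamma$. Fix $\theta_0\in J$, and let $\mathcal D$ contain one maximizer of the empirical version $\hat G_{\theta_0}$ from each group.

Let $D$ be the set chosen from the group of $C$. Then $\hat G_\theta(C)-\hat G_\theta(D)\le2|J|\gamma$ for all $\theta\in J$. Passing from $\hat G_\theta$ to $G_\theta$ changes this difference by at most the sum of $|P_N(S)-P(S)|$ over the four disjoint sets $(C\setminus D)\times\{y\}$ and $(D\setminus C)\times\{y\}$. Sets of this form have VC dimension at most $cV$, and the four empirical masses add up to at most $2\gamma$. Now apply (2) and $\lambda\gamma\le V/(N\lambda)$. ∎

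A *Poisson sample of intensity $m$* consists of a Poisson$(m)$ number of independent examples from $P$. Its restrictions to disjoint sets are independent, and for bounded positive $\varphi$ it satisfies

$$\mathbb E\prod_i\varphi(x_i,y_i)=\exp\big(m\,\mathbb E_P(\varphi-1)\big).\tag{3}$$

The second lemma is a form of defensive forecasting [17] that runs over the cells of a partition instead of over time. An extra sample takes care of heavy cells. A similar device is used for derandomization in [11].

**Lemma 3.2** Let $W\subset X$ be measurable, $\mathcal D$ a nonempty finite family of measurable sets, $\theta\in[0,1]$ and $0<\lambda\le1/4$. From two independent Poisson samples of intensity $m$ one can construct a partition $W=W^+\cup W^-$ with the following property. Put $E_{D,+}:=D\cap W^-$ and $E_{D,-}:=W^+\setminus D$. Then for every $z>0$, with probability at least $1-e^{-z}$,

$$\sigma G_\theta(E_{D,\sigma})\le4\lambda P_X(E_{D,\sigma})+\frac{2(\log(2|\mathcal D|)+z)}{m\lambda},\qquad D\in\mathcal D,\ \sigma=\pm1.$$

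**Proof:** The family $\mathcal D$ cuts $W$ into finitely many cells, which we assign in a fixed order. We say that $(D,+)$ *claims* the cells inside $D$ and that $(D,-)$ claims the other cells. Each pair has a weight $w_{D,\sigma}$, initially equal to $1$.

When we reach a cell $B$, let $w^\sigma$ be the total weight of the pairs of sign $\sigma$ that claim it. Note that $w^++w^->0$. Let $S$ be the sum of $y_i-\theta$ over the points of the first sample in $B$. We put $B$ into $W^\sigma$ with probability

$$\frac{w^\sigma}{w^\sigma+w^{-\sigma}e^{-\sigma\lambda S}}.$$

These two probabilities add up to $1$. If $B$ goes to $W^{-\sigma}$, we multiply the weight of each pair $(D,\sigma)$ that claims $B$ by

$$F_\sigma:=\prod_i\big(1+\sigma\lambda(y_i-\theta)-\lambda^2\big),$$

where the product runs over the points of the second sample in $B$. Thus $w_{D,\sigma}$ is updated exactly on the cells of $E_{D,\sigma}$.

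We first show that the expected total weight does not increase. Write $g:=mG_\theta(B)$ and $p:=mP_X(B)$. By (3) and the inequality $e^b-1\le b+b^2$ for $|b|\le1$, we have

$$\phi_\sigma:=\mathbb EF_\sigma=e^{\sigma\lambda g-\lambda^2p},\qquad\mathbb Ee^{-\sigma\lambda S}\le1/\phi_\sigma,\qquad\phi_+\phi_-\le1.$$

Let $q^\sigma$ be the probability that $B$ goes to $W^\sigma$, given the earlier cells. Jensen's inequality gives $q^\sigma\ge w^\sigma/(w^\sigma+w^{-\sigma}/\phi_\sigma)$, that is,

$$q^{-\sigma}w^\sigma\le q^\sigma w^{-\sigma}/\phi_\sigma.$$

The factors $F_\sigma$ are independent of the assignment of $B$ and of the earlier cells. Hence the expected change of the total weight is $\sum_\sigma q^{-\sigma}w^\sigma(\phi_\sigma-1)$. This is nonpositive if $\phi_+,\phi_-\le1$. If $\phi_\sigma>1$, it is again nonpositive, because

$$q^{-\sigma}w^\sigma(\phi_\sigma-1)\le q^\sigma w^{-\sigma}(1-1/\phi_\sigma)\le q^\sigma w^{-\sigma}(1-\phi_{-\sigma}).$$

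Therefore the final weights satisfy $\mathbb E\sum w_{D,\sigma}\le2|\mathcal D|$.

Next, for $b:=\sigma\lambda(y-\theta)-\lambda^2$ we have

$$\frac1{1+b}-1=-b+\frac{b^2}{1+b}\le-\sigma\lambda(y-\theta)+4\lambda^2.$$

By (3) this gives $\mathbb EF_\sigma^{-1}\le e^{-\sigma\lambda g+4\lambda^2p}$. Put $Z_{D,\sigma}:=m\lambda\big(\sigma G_\theta(E_{D,\sigma})-4\lambda P_X(E_{D,\sigma})\big)$. Taking conditional expectations cell by cell yields $\mathbb E(e^{Z_{D,\sigma}}/w_{D,\sigma})\le1$. Consequently

$$\mathbb E\sum_{D,\sigma}e^{Z_{D,\sigma}/2}\le\frac12\,\mathbb E\sum_{D,\sigma}\Big(w_{D,\sigma}+\frac{e^{Z_{D,\sigma}}}{w_{D,\sigma}}\Big)\le2|\mathcal D|,$$

and Markov's inequality finishes the proof. ∎

We can now describe the algorithm. Put $u:=V/n$ and $t_j:=2^{-2-\lfloor j/2\rfloor}$. Let $L'$ be the first $j\ge0$ with $t_j\le u^{1/3}$, and let $L$ be the first with $t_j\le u^{1/2}$. Then $t_{L'}\ge u^{1/3}/4$ and $t_L\ge u^{1/2}/4$. Round $j=0,\dots,L$ receives three fresh Poisson samples of intensity

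$$m_j:=\frac n{100}\Big(\frac1{(1+|j-L'|)^2}+\frac1{(1+L-j)^2}\Big).\tag{4}$$

The total intensity is at most $n/8$, so $n$ examples suffice except with probability $e^{-n/2}$. If they do not suffice, we return $f=0$. Until the end of the analysis we assume an unlimited supply.

In round $j$ we divide $[0,1)$ into half-open *bins* of length $t_j$. Each $x$ has an interval $I_j(x)$, which consists of four consecutive bins if $j$ is even and of three if $j$ is odd. We start with $I_0(x)=[0,1)$. Within a round we write $t$, $m$ and $v$ for $t_j$, $m_j$ and $v_j:=V/m_j$. For a bin $J$, and for an interval $I$ with midpoint $\theta_I$ and end bins $J_1,J_2$, we put

$$U_J:=\{x:J\subset I_j(x)\},\qquad W_I:=\{x:I_j(x)=I\},\qquad U_I^*:=U_{J_1}\cup U_{J_2}\supset W_I.$$

If the first sample of the round has $N(U)$ points in a set $U$, we define

$$\hat\delta(U):=\frac{N(U)+V}m,\qquad\lambda(U):=\frac1{16}\max\Big\{t,\big(v/\hat\delta(U)\big)^{1/2}\Big\}.$$

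Each round $j<L$ has two steps.

1. For each bin $J$, apply Lemma 3.1 with $\lambda(U_J)$ to the points of the first sample in $U_J$. Call the list $\mathcal D_J$. Whenever there are no such points, take an arbitrary single member of $\mathcal C$ as the list.
2. For each $I$, apply Lemma 3.2 to $W_I$, $\mathcal D_{J_1}\cup\mathcal D_{J_2}$, $\theta_I$ and $\lambda(U_I^*)$, using the other two samples. To obtain $I_{j+1}(x)$, remove the lowest bin of $I$ if $x\in W_I^+$, and the highest bin if $x\in W_I^-$.

In round $L$ we apply Lemma 3.1 to each interval $I=[a,b)$, using the points of the first sample in $W_I$ and $\lambda=(v/\hat\delta(W_I))^{1/2}$. Here $\gamma=1$, so we obtain a single set $C_I$. We put $f:=b$ on $W_I\cap C_I$ and $f:=a$ on $W_I\setminus C_I$.

The lists, the splits and the last round produce three kinds of *error terms*:

$$\xi_J:=\sup_{\theta\in J}\Big(\sup_CG_\theta(C\cap U_J)-\max_{D\in\mathcal D_J}G_\theta(D\cap U_J)\Big),$$

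$$\zeta_I:=\max_{D,\sigma}\Big(\sigma G_{\theta_I}(E_{D,\sigma})-\frac t4P_X(E_{D,\sigma})\Big)_+,$$

$$\xi_I':=\sup_{\theta\in I}\Big(\sup_CG_\theta(C\cap W_I)-G_\theta(C_I\cap W_I)\Big).$$

We call $P_X(U_J)$, $P_X(U_I^*)$ and $P_X(W_I)$ their respective *masses*. No term exceeds its mass. In each round, the masses of the terms of one kind add up to at most $8$. We write $\|Z\|_*:=(\mathbb E|Z|^{4V})^{1/(4V)}$ and

$$\psi(\delta):=\frac vt\min\{\kappa^{1/2},\kappa^{1/4}\},\qquad\text{where }\kappa:=\frac{\delta t^2}v.$$

**Lemma 3.3** Conditionally on the earlier rounds, every error term $Z$ of mass $\delta$ satisfies $\|Z\|_*\le c\,\psi(\delta)$.

**Proof:** If $\delta<v$, then $Z\le\delta\le\psi(\delta)$. So assume $a:=m\delta\ge V$. Let $N$, $\hat\delta$ and $\lambda$ belong to the set that defines the mass, and put $\Lambda:=\max\{\delta/\hat\delta,\hat\delta/\delta\}$. Since $N$ is Poisson$(a)$, we have $\Pr(N>2a+z)\le e^{-z}$ and $\Pr(N<a/2)\le e^{-a/8}$. Hence

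$$\|\hat\delta/\delta\|_*\le7,\qquad\|\delta/\hat\delta\|_*\le2+\frac aVe^{-a/(32V)}\le c.$$

Thus $\|\Lambda\|_*\le c$. It now suffices to show that for all $z>0$, conditionally on $N$ and with probability at least $1-e^{-z}$,

$$Z\le c\,\Lambda\,\psi(\delta)\,(1+z/V).\tag{5}$$

Consider a round $j<L$. Put $\hat\kappa:=\hat\delta t^2/v$ and $\hat\ell:=\log(e+\max\{1,\hat\kappa\})$. Then $\ell\le\hat\ell$, and by distinguishing the cases $\hat\kappa\le1$ and $\hat\kappa>1$ we find

$$v\hat\ell/\lambda\le c\,\psi(\hat\delta)\le c\max\{1,\hat\delta/\delta\}\,\psi(\delta).\tag{6}$$

For $Z=\xi_J$ we apply Lemma 3.1 to $P$ conditioned on $U_J$. Since $t\le16\lambda$, we obtain

$$\xi_J\le c\,\frac\delta{\hat\delta}\,\frac{v\hat\ell}\lambda\,(1+z/V)$$

if $N\ge V$. If $N<V$, the same bound follows from $\xi_J\le\delta$. Now (6) gives (5).

For $Z=\zeta_I$ we condition on the first sample. Both lists were built from at most $N$ points, so their union $\mathcal D$ satisfies $\log(2|\mathcal D|)\le cV\hat\ell$. Lemma 3.2 gives

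$$\zeta_I\le(4\lambda-t/4)_+\,\delta+c\,\frac{v\hat\ell}\lambda\,(1+z/V).$$

The first summand vanishes unless $\hat\kappa<1$, and then it is at most $(\delta/\hat\delta)\psi(\hat\delta)$. Again (6) gives (5).

In round $L$ we have $t^2\le u\le v$, and hence $t\delta\le(\delta v)^{1/2}=\psi(\delta)$. Arguing as for $\xi_J$, we obtain

$$\xi_I'\le8t\delta+c\,(\delta/\hat\delta)(\hat\delta v)^{1/2}(1+z/V),$$

which implies (5). ∎

**Proof of Theorem 2.3:** Fix $\theta\in(0,1)$. Let $Y_j$ be the set of all $x$ whose interval $I_j(x)$ lies strictly above $\theta$, and let $U_j:=\{x:\theta\in I_j(x)\}$. We define

$$\Gamma_j(C):=G_\theta(Y_j)+G_\theta(C\cap U_j).$$

Then $\Gamma_0(C)=G_\theta(C)$, and the definition of $f$ shows that

$$\Gamma_L(C)\le G_\theta(\{f>\theta\})+\sum_{I\ni\theta}\xi_I'.\tag{7}$$

Let $j<L$, and let $J$ be the bin that contains $\theta$. Let $I'$ be the interval with lowest bin $J$ and $I''$ the interval with highest bin $J$. If one of them does not exist, we omit its terms. The points that leave $U_j$ are those of $W_{I'}^+$, which enter $Y_{j+1}$, and those of $W_{I''}^-$, which do not. Moreover, $\theta_{I'}\ge\theta+t_j/2$ and $\theta_{I''}\le\theta-t_j/2$. For $D\in\mathcal D_J$ and $E_j:=(W_{I'}^+\setminus D)\cup(D\cap W_{I''}^-)$ we therefore have

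$$\begin{aligned}\Gamma_j(D)-\Gamma_{j+1}(D)&=G_\theta(D\cap W_{I''}^-)-G_\theta(W_{I'}^+\setminus D)\\&\le\zeta_{I'}+\zeta_{I''}-\frac{t_j}4P_X(E_j).\end{aligned}\tag{8}$$

Since $U_j=U_J$, this yields

$$\sup_C\Gamma_j(C)\le\sup_C\Gamma_{j+1}(C)+\xi_J+\zeta_{I'}+\zeta_{I''}.$$

Together with (7) and Proposition 2.2 we obtain $\Delta(1-\theta)\le2\sum_{j=0}^L\varepsilon_j(\theta)$, where $\varepsilon_j(\theta)$ collects the terms from round $j$. Each $\varepsilon_j$ is a sum of at most four step functions, and each of these uses every error term on at most one bin.

Let $2\le p\le4$, and let $Z_i$ be the error terms of one kind in round $j$, with masses $\delta_i$. We have $\psi(\delta)^p\le(v/t)^p\kappa$ and $p\le4V$. Minkowski's inequality and Lemma 3.3 thus give, first conditionally on the earlier rounds and then unconditionally,

$$\Big\|\Big(\sum_iZ_i^p\Big)^{1/p}\Big\|_*\le c\,\frac{v_j}{t_j}\Big(\frac{t_j^2}{v_j}\Big)^{1/p},$$

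where we used $\sum_i\delta_i\le8$. For $r\ge2$ and $p:=\min\{r,4\}$, the $\ell_r$-norm is at most the $\ell_p$-norm. Hence

$$\big\|\,\|\varepsilon_j\|_r\big\|_*\le c\,v_j^{1-1/p}\,t_j^{1/r+2/p-1}.\tag{9}$$

If $r>3$, the exponent of $t_j$ in (9) is negative. By (4) we have $v_j\le100u(1+L-j)^2$, while $t_j$ grows geometrically as $j$ decreases from $L$. The sum of (9) over $j$ is therefore at most

$$c_r\,u^{1-1/p}\,u^{(1/r+2/p-1)/2}=c_r\,u^{1/2+1/(2r)}.$$

If $2\le r<3$, we use $v_j\le100u(1+|j-L'|)^2$ instead. For $j\ge L'$ we apply (9), in which $t_j$ now has the positive exponent $3/r-1$. For $j<L'$ we apply (9) to $\|\varepsilon_j\|_4\ge\|\varepsilon_j\|_r$. This gives the bound

$$c\sum_{j\ge L'}v_j^{1-1/r}t_j^{3/r-1}+c\sum_{j<L'}v_j^{3/4}t_j^{-1/4}\le c_r\,u^{2/3}.$$

The case $r<2$ follows from the case $r=2$. Finally, since $\Delta\le1$, running out of examples adds at most $e^{-n/(8V)}\le8u$ to the norm $\|\cdot\|_*$. ∎

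**Remark 3.4** For $r=3$, summing (9) gives only $c\,(V/n)^{2/3}\log^{7/3}(en/V)$, and we do not know whether a logarithm is needed there. We also make no claim about running time.

## 4 Classes without long chains are easier still

The lower bound $n^{-2/3}$ used ladders of growing height. In this section we show that nothing else can force it.

A *chain of length $K$* consists of points $x_1,\dots,x_K$ and sets $C_1,\dots,C_K\in\mathcal C$ such that $x_k\in C_l$ exactly when $k\ge l$. By results of Shelah and Hodges, the lengths of the chains of $\mathcal C$ are bounded if and only if $\mathcal C$ has finite Littlestone dimension, see [18].

**Theorem 4.1** Suppose that $\mathcal C$ has no chain of length $K+1$, where $K\ge1$. Then for every $n\ge3$ there is an algorithm such that, for all $Q$ and $\mu$,

$$\mathbb E\|\Delta\|_1\le c\,K^3(\log n)^6/n.$$

**Proof:** A shattered set of size $d$ yields a chain of length $d$, so $\mathcal C$ has VC dimension at most $K$. We may assume that $K(\log n)^3/n$ is below a small universal constant, since otherwise the assertion is trivial.

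Use the first $\lfloor n/2\rfloor$ examples to choose a family $\mathcal D\subset\mathcal C$ that contains one set for each trace of $\mathcal C$ on them. By Sauer's lemma, $\log(2|\mathcal D|)\le V:=\lceil3K\log n\rceil$. By (2) with $\lambda=1$, with probability at least $1-1/n$ every $C\in\mathcal C$ has a $D\in\mathcal D$ with $P_X(C\triangle D)\le cK(\log n)/n$. It therefore suffices to compete with $\mathcal D$.

On the remaining examples we run the algorithm of Section 3 with this $V$, replacing every list $\mathcal D_J$ by $\mathcal D$. The factor $\hat\ell$ then disappears from the bound for $\zeta_I$. Hence Lemma 3.3 holds for $\zeta_I$ and $\xi_I'$ with $\psi$ replaced by

$$\psi_0(\delta):=\min\{(\delta v)^{1/2},\,v/t\}.$$

There are at most $cn$ such terms, and $e^{-4V}\le n^{-12}$. By Markov's inequality, with probability at least $1-c/n$ every term of mass $\delta$ is at most $c\psi_0(\delta)$. We work on these events, whose complements contribute at most $c/n$. We put $\bar v:=\max_jv_j$, so that $1/n\le\bar v\le cK(\log n)^3/n\le1$.

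For a level $\theta$ we define

$$F_\theta(t):=P_X(|f-\theta|\le t),\qquad\tau(\theta):=\min\{t>0:t^2F_\theta(t)\ge\bar v\}\in[\bar v^{1/2},1].$$

The value $f(x)$ lies in the closure of every $I_j(x)$. Thus the terms of round $j$ in (7) and (8) have mass $\delta\le F_\theta(8t_j)$. If $8t_j<\tau(\theta)$, this gives $\delta\le\bar v/\tau(\theta)^2$. Otherwise $\bar v/t_j\le8\bar v/\tau(\theta)$. In both cases $\psi_0(\delta)\le8\bar v/\tau(\theta)$.

Let $D_\theta$ maximize $G_\theta$ over $\mathcal D$, and put $E(\theta):=D_\theta\triangle\{f>\theta\}$. We add up (7) and (8) for the fixed set $D=D_\theta$, this time keeping the negative terms. The sets $E_j$ and $E(\theta)\cap U_L$ partition $E(\theta)$, and $|f-\theta|\le4t_j$ on $U_j$. In round $L$ we also have $t_L\delta\le\psi_0(\delta)$. Since $L\le c\log n$, we obtain

$$G_\theta(D_\theta)-G_\theta(\{f>\theta\})+\frac1{16}\int_{E(\theta)}|f-\theta|\,dP_X\le\frac B{16}\cdot\frac{\bar v}{\tau(\theta)}\tag{10}$$

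with $B:=c\log n\ge1$.

For dyadic $\tau$, let $H_\tau$ be the set of levels with $\tau/2<\tau(\theta)\le\tau$ and $G_\theta(D_\theta)>G_\theta(\{f>\theta\})$. Put $M:=2K+2$ and $R:=4BM$. Suppose that $H_\tau$ contains levels $\theta_1<\dots<\theta_M$ with gaps greater than $R\tau$. The strip $S_k:=\{|f-\theta_k|\le\tau\}$ has mass at least $\bar v/\tau^2$. For $l\ne k$ we have $|f-\theta_l|\ge R\tau/2$ on $S_k$, so (10) gives

$$P_X\big(S_k\cap E(\theta_l)\big)\le\frac{2B\bar v/\tau}{R\tau/2}=\frac{\bar v}{M\tau^2}.$$

Hence there is an $x_k\in S_k$ that lies in none of the sets $E(\theta_l)$ with $l\ne k$. For $l\ne k$, this point belongs to $D_{\theta_l}$ exactly when $k>l$. The points $x_{2k}$ and the sets $D_{\theta_{2l-1}}$ therefore form a chain of length $K+1$, which is a contradiction.

It follows that $H_\tau$ has length at most $2MR\tau$. By (10), it contributes at most $cK^2B^2\bar v$ to the integrated regret. Summing over the at most $c\log n$ relevant values of $\tau$ proves the theorem. ∎

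Combining our results, we can classify all countable classes. We write

$$\mathcal M_n(\mathcal C):=\inf_{\text{algorithms}}\ \sup_\mu\ \sup_{Q\ll\mu}\ \mathbb E\int_0^1\Delta(s)\,ds,$$

and we call $\mathcal C$ *nontrivial* if it has two distinct members whose union is not $X$.

**Corollary 4.2** Let $\mathcal C$ be countable and nontrivial. Then there are constants $a,b>0$, depending only on $\mathcal C$, such that for all $n\ge3$ the following statements hold.

i) If $\mathcal C$ has finite Littlestone dimension, then $a/n\le\mathcal M_n(\mathcal C)\le b(\log n)^6/n$.

ii) If $\mathcal C$ has infinite Littlestone dimension and finite VC dimension, then $an^{-2/3}\le\mathcal M_n(\mathcal C)\le bn^{-2/3}$.

iii) If $\mathcal C$ has infinite VC dimension, then $\mathcal M_n(\mathcal C)\ge a$.

The same bounds hold if the algorithm knows $\mu$.

**Proof:** The upper bounds are Theorems 4.1 and 2.3, and the lower bounds follow from Theorem 2.5 with $r=1$. Indeed, a nontrivial class has a $(1,1)$-ladder. A chain of length $K+2$ contains a $(1,K)$-ladder, with its first point serving as $x_0$, and we take $K=\lfloor n^{1/3}\rfloor$. Finally, a shattered set of size $n+1$ is an $(n,1)$-ladder. ∎

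## References

[1] I. Steinwart, D. Hush, and C. Scovel. Density level detection is classification. In *Advances in Neural Information Processing Systems 17*, 2005.

[2] W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, 23:855–881, 1995.

[3] A. B. Tsybakov. On nonparametric estimation of density level sets. *Ann. Statist.*, 25:948–969, 1997.

[4] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

[5] S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[6] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Inf. Inference*, 10:1389–1421, 2021.

[7] N. Goix, A. Sabourin, and S. Clémençon. On anomaly ranking and excess-mass curves. In *AISTATS*, 2015.

[8] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

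[9] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. In *FOCS*, 2025.

[10] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

[11] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.

[12] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. In *ICML*, 2025.

[13] L. Hu and Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. In *FOCS*, 2024.

[14] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62:516–527, 2001.

[15] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824, 2017.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

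[17] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[18] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.
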